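# Which Kernels Can Pretraining Teach? The Capacity of Infinite Width Linear Networks with Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which adaptive kernels a sequence of pretraining tasks can produce in an infinitely wide linear network with two hidden layers and one output, trained by gradient flow from Gaussian initialization in the mean-field parameterization. With one hidden layer, the kernel is the identity plus a single spike along the current predictor. We show that a second hidden layer adds a finite amount of freely usable storage. Orthogonally to the predictor, the kernel increment has trace at most $3$ in the first layer and at most $57/4$ in the second. Both constants are sharp at every positive richness and in every input dimension $D\ge2$. In the first layer, every positive semidefinite increment within this budget can be approached by a curriculum of unit-norm linear tasks on isotropic inputs. As a consequence, we obtain the exact optimal high-dimensional fine-tuning loss on a noiseless isotropic target orthogonal to the pretrained predictor. The proof represents the bulk of the weight spectrum as a continuum of pendulums that a curriculum can address separately.

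## 1 Introduction

A pretrained network that is fine-tuned through a readout acts on the target task only through its feature kernel. Lauditi, Bordelon and Pehlevan (2025) use this fact to build a theory of transfer at infinite width. In their linear models, pretraining adds to the kernel one spike along the source task, or a deformation of rank at most two when source data are limited. They expect the same form in deeper networks, and they propose curricula as a direction for future work.

This raises an inverse question. *Over all sequences of source tasks, which kernels can pretraining produce?* In particular, how much can the kernel hold in directions that the final predictor does not use?

With one hidden layer it can hold nothing there. We answer the question for linear networks with two hidden layers and one output, the smallest depth at which the infinite width dynamics involve a large random matrix. Our results are as follows.

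- No least-squares curriculum stores more than $3$ units of trace in the first-layer kernel, or $57/4$ in the second, orthogonally to the predictor.
- Both bounds are sharp, and the first-layer budget can be spent in any way. This holds at every richness, including values so small that any single task is learned almost lazily. When the richness is also free, the closure of the set of first-layer kernels is exactly
$$\Big\{K\succeq I:\ \sum_{i\ge2}(\lambda_i(K)-1)\le3\Big\},\qquad \lambda_1\ge\lambda_2\ge\cdots. \tag{1}$$
- Ordinary pretraining already uses this storage. After any finite positive time on $P_1$ noiseless Gaussian examples in dimension $D$, the kernel increment almost surely has rank $\min(P_1,D)$.
- For a noiseless isotropic target orthogonal to the pretrained predictor, with $\nu_2D$ examples and $0<\nu_2<1$, the best fine-tuning loss as $D\to\infty$ at fixed richness is $(1-\nu_2)/(1+57\nu_2/4)^2$. With one hidden layer it is $1-\nu_2$.

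### 1.1 Related Works

**Transfer with Adaptive Kernels.** Our model and fine-tuning protocol are those of Lauditi et al. (2025). Anguita et al. (2026) study how initialization shapes the inductive bias that pretraining passes to fine-tuning. These works analyze a given pretraining procedure, whereas we describe what all curricula can do.

**Wide Deep Linear Networks.** Bordelon and Pehlevan (2022, 2025) derive mean field equations for these networks, including the rank-one spike for whitened data. Chizat et al. (2024) construct the limit rigorously for two hidden layers and prove exponential convergence. Lauditi et al. (2026) track spectral outliers during training. We use a different description of the limit, in which the kernel increments are explicit Gram matrices.

**Conservation Laws and History Dependence.** Differences of adjacent Gram matrices are conserved under gradient flow (Arora et al., 2018). In suitably initialized two-layer networks this makes the kernel a function of the predictor (Tarmoun et al., 2021; Azulay et al., 2021). Marcotte et al. (2023, 2025) use Lie brackets at finite width to count conservation laws and to decide when such a reduction exists. Braun et al. (2026) describe the freedom of representations that compute a fixed function, and Ger and Barak (2026) decode task history from low-rank recurrent networks. We are not aware of an earlier description of the kernels that training can reach at this depth.

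**Integrable Systems and Control.** Lax equations for finite-rank perturbations go back to Moser (1980) and Adams et al. (1988). Our pendulums are a continuous-spectrum analogue of the equations of Dubrovin (1975). Steering a continuum of systems by brackets and polynomial approximation is the method of Li and Khaneja (2009). Appendix D adapts the hyperbolic development argument of Hambly and Lyons (2010).

## 2 Model and Curriculum Definitions

The network is
$$f(x)=\gamma^{-1}F\cdot x,\qquad F=W_1^\top W_2^\top a,$$
where $W_1\in\mathbb R^{N\times D}$, $W_2\in\mathbb R^{N\times N}$, $a\in\mathbb R^N$ and $D\ge2$. All entries start as independent $\mathcal N(0,1/N)$ variables. After rescaling, this is the linear model of Lauditi et al. (2025) with $L=2$ and richness $\gamma=\gamma_1\sqrt D>0$. We call $F$ the predictor. The feature kernel of layer $\ell$ is $x^\top K^\ell x'/D$, with
$$K^1=W_1^\top W_1,\qquad K^2=W_1^\top W_2^\top W_2W_1 .$$

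A **task** is a loss $\frac12(F-\gamma b)^\top H(F-\gamma b)$ with $H\succeq0$ and $b\in\mathbb R^D$. This covers least squares on any dataset. Gradient flow reads
$$\dot W_1=W_2^\top a\,r^\top,\qquad \dot W_2=a(W_1r)^\top,\qquad \dot a=W_2W_1r,\qquad r=H(\gamma b-F). \tag{2}$$

A **curriculum** is a finite sequence of tasks, each trained for a finite positive time, with all weights carried over. It is **isotropic** if every task has $H=I$ and $|b|=1$. These are the population tasks of Lauditi et al. (2025).

We fix the curriculum before sending $N\to\infty$, so it cannot depend on the random initialization. A triple $(F,K^1,K^2)$ is **attainable** if it is a limit of infinite width triples produced by curricula. This includes training a last task to convergence.

### 2.1 The Infinite Width Limit

Let $C$ be multiplication by $x$ on $L^2[0,4]$. The limiting state consists of a linear map $V:\mathbb R^D\to L^2[0,4]$ and a function $g\in L^2[0,4]$. Write
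$$S=V^\top V,\qquad A=C+VV^\top,\qquad q=2+\operatorname{tr}S .$$

**Proposition.** *For every curriculum, the predictor and kernels converge almost surely as $N\to\infty$, uniformly in time, to*
$$F=V^\top g,\qquad K^1=I+S,\qquad K^2=I+V^\top(A+1)V, \tag{3}$$
*where*
$$\dot V=g\,r^\top,\qquad \dot g=(A+q)Vr,\qquad V(0)=0,\qquad g(0)=g_0:=\Big(\tfrac{3}{2\pi}\sqrt{x(4-x)}\Big)^{1/2}. \tag{4}$$

The proof is in Appendix A.

For comparison, consider one hidden layer. The Gram matrix $G$ of $(W_1,a)$ starts at $I$ and obeys $\dot G=RG+GR$ with $R=\left(\begin{smallmatrix}0&r\\ r^\top&0\end{smallmatrix}\right)$. Hence $G$ preserves the Lorentz form $\operatorname{diag}(-I,1)$. The upper block of that identity gives the known formula $K^1=(I+FF^\top)^{1/2}$, whatever the curriculum.

### 2.2 Adaptive Kernels after a Curriculum

Let $\operatorname{tr}_\perp$ denote the trace of the compression to $F^\perp$. It is the full trace when $F=0$. Set
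$$c_1=3,\qquad c_2=57/4 .$$

**Result 1 (Storage away from the predictor is bounded).** *For every attainable triple and $\ell=1,2$, we have $K^\ell\succeq I$ and*
$$\operatorname{tr}_\perp(K^\ell-I)\le c_\ell,\qquad \operatorname{tr}(K^\ell-I)\le c_\ell+|F|^2 .$$

The constants do not depend on the dimension, the richness, the data or the number of tasks (Appendix B). Our main result is the converse.

**Result 2 (Curricula can spend the whole budget in any way).** *Fix $\gamma>0$ and a vector $F$ with $|F|\le\gamma$. The following are attainable with predictor $F$, using isotropic curricula at richness $\gamma$.*

1. *For every $M\succeq0$ with $MF=0$ and $\operatorname{tr}M\le3$, a kernel $K^1=I+\chi FF^\top+M$ with some $\chi\ge0$.*
2. *For every unit vector $e\perp F$, kernels with $K^1e=(1+c_1)e$ and $K^2e=(1+c_2)e$.*

*As $\gamma$ ranges over $(0,\infty)$, the closure of the set of first-layer kernels is the set (1). This holds both for all curricula and for isotropic ones.*

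The proof (Appendix C) has two steps. First, rapid alternation of tasks produces motions whose speed is an arbitrary smooth function of the spectral variable $x\in[0,4]$. Second, in suitable coordinates each $x$ behaves as a pendulum released from rest. Half a swing moves the mode at $x$ from $g$ into a chosen column of $V$. Doing so on a set $E$ raises one eigenvalue of $K^1$ by $\int_Ew$, where
$$w(x)=1-\frac2\pi\arctan\Big(\frac13\sqrt{\frac{4-x}{x}}\Big),\qquad \int_0^4w\,dx=3. \tag{5}$$
Different input directions can be given disjoint parts of the spectrum.

Filling the storage in this way takes a designed curriculum. The next result shows that ordinary training already puts something there.

**Result 3 (Every trained direction stays in the kernel).** *Consider a curriculum in which every task starts with $r\ne0$, and at no switch is the new $r$ a negative multiple of the old one. At its end,*
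$$\operatorname{range}(K^1-I)=\operatorname{range}(K^2-I)=\operatorname{span}\{r(t)\}.$$
*For a single task with $P_1$ standard Gaussian inputs and a nonzero noiseless linear teacher, this is almost surely the span of the inputs.*

So at finite $D$ and finite training time, the low-rank form of the two-layer kernel does not extend exactly to this depth. The proof is in Appendix D.

## 3 Consequences for Fine-Tuning

Freeze layer $\ell$ and train a readout from zero to convergence on $P_2$ fresh examples $x\sim\mathcal N(0,I)$, $y=b_t\cdot x$, with $|b_t|=1$. Let $D\to\infty$ with $P_2/D\to\nu_2\in(0,1)$, at fixed $\gamma$ and with $|F|\le\gamma$. Appendix E shows that, for attainable kernels, the test loss is
$$\mathcal L=(1-\nu_2)\,\big|\big(I+\nu_2(K^\ell-I)\big)^{-1}b_t\big|^2+o_{\mathbb P}(1). \tag{6}$$
For a single spike, this is the formula of Lauditi et al. (2025, Result 2).

**Result 4 (Optimal transfer to an orthogonal task).** *In this limit, if $b_t\perp F$, every sequence of attainable kernels satisfies*
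$$\mathcal L\ \ge\ \frac{1-\nu_2}{(1+c_\ell\nu_2)^2}-o_{\mathbb P}(1).$$
*For any prescribed $F$ and $b_t\perp F$, kernels attainable by isotropic curricula achieve this value in both layers at once.*

*Proof.* The function $s\mapsto(1+\nu_2s)^{-2}$ is convex and decreasing on $[0,\infty)$. By Result 1, $b_t^\top(K^\ell-I)b_t\le c_\ell$. Apply Jensen's inequality in (6). Result 2(2) gives equality. ∎

The optimal curriculum depends on $b_t$. Result 4 therefore measures how much a network can retain of a task on which its predictor has no overlap. At $\nu_2=1/2$, the loss can be $6.25$ times smaller than without pretraining when one hidden layer is kept, and about $66$ times smaller when both are kept. A network with a single hidden layer gains nothing.

## 4 Discussion and Conclusion

With one hidden layer, the predictor determines the kernel. With two, networks that compute the same function can transfer very differently. In the first layer, positivity and one trace inequality describe everything that can be stored orthogonally to the predictor. Richness limits the spike along the predictor, but it does not affect this capacity.

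The results have several limits. They concern linear networks with one output and exactly two hidden layers. We give no bound on the length of the curricula in Result 2, or on the width needed to realize them. For $K^2$ we find the sharp trace bound but not the full attainable set. Result 3 gives a rank and does not estimate the additional eigenvalues, which may be small. The capacity at greater depth, and the fraction of it that a random curriculum uses, remain open.

## A The Infinite Width Limit

### A.1 A Lax equation

For a bounded self-adjoint operator $C$ on any real Hilbert space, consider
$$\dot V=gr^\top,\qquad \dot g=(C+VV^\top+q)Vr,\qquad \dot q=2F\cdot r,\qquad F=V^\top g. \tag{7}$$
System (4) has this form. So does the finite network (2), with $V=W_1$, $g=W_2^\top a$, $q=|a|^2$ and the conserved matrix $C=W_2^\top W_2-W_1W_1^\top$.

Put $p=(V,g)$ and $S=V^\top V$, and define the $(D+1)\times(D+1)$ matrices
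$$\Lambda(z)=\begin{pmatrix}-I&0\\0&z+q\end{pmatrix},\qquad \Sigma(z)=\Lambda(z)+p^\top(z-C)^{-1}p,\qquad B_r(z)=\begin{pmatrix}0&(z+q+S)r\\ r^\top&0\end{pmatrix}.$$
We label their blocks by $V$ and $g$. Since $\dot p=pB_r(z)-(z-C)(0,Vr)$, the matrix $T=\Sigma-\Lambda$ satisfies
$$\dot T=B_r^\top T+TB_r-\begin{pmatrix}0&Sr\\ r^\top S&2F\cdot r\end{pmatrix}.$$
The last matrix equals $\dot\Lambda-B_r^\top\Lambda-\Lambda B_r$. Therefore
$$\dot\Sigma=B_r^\top\Sigma+\Sigma B_r. \tag{8}$$

The quantities $q,S,F$ are Laurent coefficients of $\Sigma$ at infinity, and they determine $r$ and $B_r$. For $\|C\|\le5$, these coefficients are contour integrals over $|z|=6$. So for each task, (8) is a closed, locally Lipschitz equation in the space of continuous matrix functions on that circle.

### A.2 Proof of the Proposition

We first check that (4) has global solutions. We have
$$\dot F=\Theta r,\qquad \Theta=|g|^2I+V^\top(A+q)V\succeq|g|^2I. \tag{9}$$
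So the loss of the current task decreases, and this bounds $F\cdot r$. Then $q$, $V$ and $\dot g$ are bounded on finite time intervals.

Let $m(z)=\frac12(1-\sqrt{1-4/z})=z^{-1}+z^{-2}+\cdots$ be the Cauchy transform of the Marchenko–Pastur law. It satisfies $zm^2=zm-1$, and $g_0^2$ has Cauchy transform $3(zm-1)$. Hence system (4) starts at
$$\Sigma=\operatorname{diag}(-I,\Phi),\qquad \Phi(z)=z+2+3(zm-1)=z(1+m)^2. \tag{10}$$

Now consider the finite network at initialization. Almost surely $\|W_2\|^2\to4$, so $\|C\|\le5$ for large $N$. Let $G=(z-W_2^\top W_2)^{-1}$. The Marchenko–Pastur theorem and concentration of Gaussian quadratic forms give
$$V^\top GV\to mI,\qquad V^\top Gg\to0,\qquad g^\top Gg\to zm-1,\qquad q\to1,$$
almost surely and uniformly on the circle. By the Woodbury identity, the initial matrix $\Sigma^N$ of the finite network converges to $\operatorname{diag}(-I,\Phi)/(1+m)$.

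Since $1/(1+m)=1-z^{-1}+O(z^{-3})$, dividing $\Sigma$ by $1+m$ changes the coefficients $(q,S,F)$ to $(q-1,S+I,F)$. This leaves $r$ and $B_r$ unchanged. Thus if $\Sigma_t$ comes from (4), then $\Sigma_t/(1+m)$ also solves (8). Continuous dependence on initial data, applied task by task, gives
$$\Sigma^N_t\to\Sigma_t/(1+m).$$

The $z^{-1}$ coefficients give $F$ and $K^1$ in (3). The $z^{-2}$ coefficient of the $VV$ block gives $K^2-K^1K^1=V^\top CV-S$ in the limit, which is the formula for $K^2$. ∎

## B The Capacity Bound

We prove Result 1. Positivity follows from (3), since $A\succeq0$.

### B.1 Conserved quantities

The matrix $B_r$ is traceless, so (8) conserves $\det\Sigma$. Taking a Schur complement and using (10), we obtain
$$\det\big(I-V^\top(z-C)^{-1}V\big)\,\big(z+q+g^\top(z-A)^{-1}g\big)=\Phi(z). \tag{11}$$
The first factor is positive for $z<0$. Since $m(-\frac12)=-1$, the function $\Phi$ has a double zero at $-\frac12$, and so does the second factor. With $u=(A+\frac12)^{-1}g$, this says
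$$|u|=1,\qquad u^\top Au=1+\operatorname{tr}S. \tag{12}$$
In particular,
$$\tfrac32\le u\cdot g\le|g|\le\tfrac92+\operatorname{tr}S. \tag{13}$$

Divide (11) by $z$, take logarithms, and use $\log(\Phi/z)=2z^{-1}+z^{-2}+\cdots$. The $z^{-2}$ coefficients give
$$\operatorname{tr}V^\top CV+\tfrac12\operatorname{tr}S^2=|g|^2-\tfrac12q^2-1=|Au|^2-\tfrac12(u^\top Au)^2-\tfrac54. \tag{14}$$

### B.2 First layer

The spectral measure of $A$ in $g$ is its spectral measure in $u$ multiplied by $(x+\frac12)^2$. This weight increases on $[0,\infty)$, so it raises the mean. Hence
$$1+\operatorname{tr}S=u^\top Au\le\frac{g^\top Ag}{|g|^2}\le4+\frac{|F|^2}{|g|^2}.$$
By (13), $\operatorname{tr}S\le3+\frac49|F|^2$.

If $F\ne0$, let $n=F/|F|$. Then $|F|=g\cdot Vn$, so $n^\top Sn\ge|F|^2/|g|^2$. Subtracting gives $\operatorname{tr}_\perp S\le3$.

### B.3 Second layer

Write $V=u\beta^\top+Y$ with $Y^\top u=0$, and set $M=Y^\top Y$ and $\mu_k=u^\top C^ku$. Then
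$$S=\beta\beta^\top+M,\qquad Au=Cu+|\beta|^2u+Y\beta .$$
Equation (12) gives $\operatorname{tr}M=\mu_1-1\le3$.

On each side of (14), the terms containing $\beta$ sum to $\mu_1|\beta|^2+2u^\top CY\beta+\frac12|\beta|^4+|Y\beta|^2$. Cancelling them leaves
$$\operatorname{tr}Y^\top CY+\tfrac12\operatorname{tr}M^2=\mu_2-\tfrac12\mu_1^2-\tfrac54\le4\mu_1-\tfrac12\mu_1^2-\tfrac54\le\tfrac{27}4 .$$
Since $Y^\top AY=Y^\top CY+M^2$ and $\operatorname{tr}M^2\le9$,
$$\operatorname{tr}Y^\top(A+\tfrac12)Y\le\tfrac{27}4+\tfrac92+\tfrac32=\tfrac{51}4 .$$

For $e\in\mathbb R^D$, minimize the quadratic form $A+\frac12$ on the line $Ve+\mathbb Ru$, which contains $Ye$. The minimum is $(Ve)^\top(A+\frac12)Ve-(F\cdot e)^2/(u\cdot g)$. Using (3) and (13),
$$K^2-I\preceq Y^\top(A+\tfrac12)Y+\tfrac12S+\tfrac23FF^\top .$$
Taking $\operatorname{tr}_\perp$ gives $\frac{51}4+\frac32=\frac{57}4$. Taking the full trace gives at most $\frac{57}4+|F|^2$.

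All bounds pass to limits. When the limiting predictor is zero, the bound on $\operatorname{tr}_\perp$ follows from the bound on the full trace. ∎

## C Writing a Prescribed Kernel

We prove Result 2. The state space is $L^2[0,4]^{D+1}$, and $p(x)$ is a row vector. We always set $q=2+\operatorname{tr}S$ and $d\mu=p(x)^\top p(x)\,dx$, so that
$$\Sigma(z)=\Lambda(z)+\int\frac{d\mu(x)}{z-x}.$$

Let $\mathcal R$ be the set of states whose $\Sigma$ is a uniform limit, on $|z|=6$, of matrices produced by isotropic curricula at richness $\gamma$. Each state in $\mathcal R$ gives an attainable triple through (3). The set $\mathcal R$ is closed and invariant under rotations of input space. By continuous dependence in (8), further isotropic training preserves it.

### C.1 Motions that curricula can imitate

Let $\mathcal U=\{p:|F|<\gamma\}$. Call a smooth vector field $X$ *admissible* if
$$\operatorname{dist}(p\pm hX(p),\mathcal R)=o(h)\quad\text{as }h\downarrow0,\qquad\text{for all }p\in\mathcal R\cap\mathcal U .$$
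We use the theorem of Brezis (1970): a locally Lipschitz field on an open subset of a Banach space leaves a relatively closed set forward invariant if and only if it satisfies the condition with the plus sign on that set. So integral curves of admissible fields stay in $\mathcal R$ as long as they stay in $\mathcal U$. Adding time as a coordinate gives the same for smooth time-dependent families of admissible fields.

Admissibility is preserved by multiplication by smooth functions. It is preserved by sums and Lie brackets, as one sees by composing flows and forming their commutators. A smooth pointwise limit of admissible fields is also admissible, because the distance function is Lipschitz.

For constant $r$, let $X_r$ be the field in (4). If $|F|<\gamma$, every nonzero $r$ is a positive multiple of $\gamma b-F$ for some unit vector $b$. Hence every $X_r$ is admissible. So are the rotation fields $\dot V=V\Xi$, $\dot g=0$, with $\Xi$ antisymmetric.

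Let $\mathcal P$ be the ring of polynomials in the entries of the moments of $\mu$. A *Lax field* is a field $X(p)(x)=p(x)B(x)$, where $B(z)$ is a matrix polynomial with coefficients in $\mathcal P$, such that $X\Sigma=B^\top\Sigma+\Sigma B$. The fields $X_r$ and the rotations are Lax fields.

**Lemma 1.** *Every Lax field is admissible.*

*Proof.* Lax fields form a $\mathcal P$-module. The bracket of two of them is the Lax field with matrix $XB'-X'B+[B,B']$.

Put $z=\lambda^2$, $d=\operatorname{diag}(I,\lambda)$, $\tilde\Sigma=d^{-1}\Sigma d^{-1}$ and $\tilde B=dBd^{-1}$. Then
$$\tilde\Sigma=\operatorname{diag}(-I,1)+O(\lambda^{-2}),\qquad \tilde B^\top\tilde\Sigma+\tilde\Sigma\tilde B=X\tilde\Sigma=O(\lambda^{-2}).$$
The matrix $\tilde B$ contains only powers $\lambda^k$ with $k\ge-1$. Even coefficients are block diagonal and odd ones are block off-diagonal. By the display, the leading coefficient belongs to $\mathfrak{so}(D,1)$. It is therefore a boost $\left(\begin{smallmatrix}0&v\\ v^\top&0\end{smallmatrix}\right)$ in odd degree and a rotation $\operatorname{diag}(\Xi,0)$ in even degree. The coefficient of $\lambda^{-1}$ has zero lower-left block, so a Lax field of degree at most $-1$ vanishes.

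The field $X_r$ has degree one, with leading coefficient the boost along $r$. An iterated bracket of $k$ such fields has degree at most $k$, and its $\lambda^k$ coefficient is the corresponding matrix commutator. For $D\ge2$, these commutators span all boosts when $k$ is odd and all rotations when $k\ge2$ is even. The rotation fields cover degree zero.

We can thus lower the degree of any Lax field by subtracting a $\mathcal P$-combination of admissible Lax fields. Induction on the degree finishes the proof. ∎

Let $\Omega$ be a $C^1$ function on $[0,4]$ with values in real antisymmetric matrices. Put $R=\int\Omega\,d\mu$, and let $\Gamma$ be the matrix whose only nonzero block is $\Gamma_{Vg}=-R_{gV}^\top$. Define
$$B_\Omega(x)=\Omega(x)\Lambda(x)+\int\frac{\Omega(x)-\Omega(y)}{x-y}\,d\mu(y)+\Gamma. \tag{15}$$

**Lemma 2.** *The field $p\mapsto pB_\Omega$ is admissible.*

*Proof.* The field is polynomial in $p$ and depends continuously on $\Omega\in C^1$. By approximation and Lemma 1, it suffices to show that it is a Lax field when $\Omega$ is a polynomial. In that case
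$$B_\Omega=\Omega\Sigma+Q,\qquad Q(z)=\Gamma-\int\frac{\Omega(y)\,d\mu(y)}{z-y}. \tag{16}$$
Antisymmetry gives $B_\Omega^\top\Sigma+\Sigma B_\Omega=Q^\top\Sigma+\Sigma Q$.

The part of the left side with negative powers of $z$ is $\int(B_\Omega^\top d\mu+d\mu\,B_\Omega)/(z-x)$. This is the derivative of $\Sigma-\Lambda$ along the field.

Since $Q=\Gamma-R/z+\cdots$, the polynomial part of the right side is $\operatorname{diag}(0,-2R_{gg})$. The $z^{-1}$ coefficient of its $VV$ block gives $\dot S=R_{VV}+R_{VV}^\top$. As $\operatorname{tr}R=0$, we get $\dot q=-2R_{gg}$. So the polynomial part equals $\dot\Lambda$, as required. ∎

### C.2 Diagonal states

Write $\widehat\rho(z)=\int\rho(x)\,dx/(z-x)$. Values on the real axis are limits from above, so $\operatorname{Im}\widehat\rho=-\pi\rho$.

Call a function *tame* if:

- it is analytic off $[0,4]$, commutes with complex conjugation, and has at most a pole at infinity;
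- it has continuous boundary values except at finitely many points $x_0$, near which it is $O(|z-x_0|^{-\theta})$ with $\theta<1$.

By Cauchy's formula, a tame function equals its polynomial part plus $\widehat\rho$, where its *density* $\rho$ is $-1/\pi$ times its imaginary part.

On $(0,4)$ we have $\Phi=|\Phi|e^{-i\pi\eta}$ with $\eta=1-w\in(0,1)$, where $w$ is given by (5). The function $\log(\Phi/z)=2\log(1+m)$ is the Cauchy transform of $2\cdot1_{(-1/2,0)}+\eta1_{(0,4)}$. Comparing with its expansion $2z^{-1}+z^{-2}+\cdots$ gives $\int\eta=1$ and $\int x\eta=\frac54$. Hence
$$\int_0^4w\,dx=3,\qquad\int_0^4xw\,dx=\frac{27}4. \tag{17}$$

Let $E_1,\dots,E_D\subset(0,4)$ be pairwise disjoint finite unions of compact intervals, possibly empty. Define
$$s_j=\int_{E_j}w,\qquad \Delta_j=\exp\big(-\widehat{w1_{E_j}}\big),\qquad \Sigma_E=\operatorname{diag}\Big(-\Delta_1,\dots,-\Delta_D,\ \frac{\Phi}{\Delta_1\cdots\Delta_D}\Big).$$
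All entries are tame, because the singularity at an endpoint $x_0$ has exponent $\pm w(x_0)$ and $w(x_0)<1$.

The function $\Delta_j$ has argument $\pi w$ on $E_j$ and is positive elsewhere on the real axis. So $-\Delta_j$ has nonnegative density supported on $E_j$. The last entry has argument $-\pi$ on $\bigcup_jE_j$ and $-\pi\eta$ on the rest of $(0,4)$. Its density is therefore nonnegative and vanishes on $\bigcup_jE_j$. Its polynomial part is $z+2+\sum_js_j$.

Taking square roots of these densities gives a state $p_E$ with matrix $\Sigma_E$, whose columns have disjoint supports. Expanding $\Delta_j$ at infinity and using (3), this state has
$$F=0,\qquad K^1-I=\operatorname{diag}(s_j),\qquad K^2-I=\operatorname{diag}\Big(s_j+\tfrac12s_j^2+\int_{E_j}xw\Big). \tag{18}$$
When every $E_j$ is empty, $p_E$ is the initial state.

### C.3 Adding one interval

**Lemma 3.** *Suppose $p_E\in\mathcal R$. Let $E'\subset(0,4)$ be a compact interval of length less than $(2\gamma/9)^2$ that lies strictly to the left of all the $E_j$. Then the diagonal state obtained by adding $E'$ to any one $E_j$ is in $\mathcal R$.*

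*Proof.* By relabeling, take $j=1$. Choose an open interval $\mathcal I\supset E'$ whose closure satisfies the same hypotheses as $E'$. Put $\Psi=\Phi/(\Delta_2\cdots\Delta_D)$. On $\mathcal I$ we have $\Psi=|\Psi|e^{-i\pi\eta}$, with $|\Psi|$ smooth and positive.

*Step 1: the pendulums.* For each $x\in\mathcal I$, solve
$$\pi\zeta'=2v,\qquad v'=|\Psi|\sin\pi(\eta+2\zeta),\qquad \zeta(0)=v(0)=0 .$$
The angle $\pi(\eta+2\zeta)$ is that of a pendulum swinging between $\pi\eta$ and $2\pi-\pi\eta$. Thus $0\le\zeta\le w$, and conservation of energy reads
$$v^2=|\Psi|\sin(\pi\zeta)\sin\pi(\eta+\zeta). \tag{19}$$
At the half period $\tau(x)$, which is smooth in $x$, we have $(\zeta,v)=(w,0)$.

Choose $k\in C_c^\infty(\mathcal I)$ equal to $\tau$ on $E'$. From now on $\zeta$ and $v$ are evaluated at time $s\,k(x)$ and extended by zero outside $\mathcal I$. A dot denotes $\partial_s$, and we follow $s$ from $0$ to $1$. Define
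$$\Delta=\Delta_1e^{-\widehat\zeta},\qquad h=-\tfrac1\pi\,\widehat{v/|\Delta|},\qquad \Sigma_s=\begin{pmatrix}-\Delta&-\Delta h\\-\Delta h&\Psi/\Delta-\Delta h^2\end{pmatrix}.$$
Cauchy transforms of smooth compactly supported functions are bounded and have smooth boundary values. So $\Sigma_s$ is tame. At $s=0$ it is the block of $\Sigma_E$ belonging to the columns $(V_1,g)$.

*Step 2: this is a path of states.* Let $\delta=\dot\Delta/\Delta$ and
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Q_0=\begin{pmatrix}\delta/2&\dot h+\delta h\\0&-\delta/2\end{pmatrix}.$$
Differentiation gives $\dot\Sigma_s=Q_0^\top\Sigma_s+\Sigma_sQ_0$. On the real axis, set
$$B=Q_0+ke^{-i\pi\zeta}J\Sigma_s .$$
Since $J$ is antisymmetric, we also have $\dot\Sigma_s=B^\top\Sigma_s+\Sigma_sB$.

We claim that $B$ is real. Outside $\mathcal I$ it equals $Q_0$, which is real there. On $\mathcal I$ we have $\Delta=|\Delta|e^{i\pi\zeta}$. With $\kappa=k|\Delta|$,
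$$B_{21}=\kappa,\qquad B_{11}=-B_{22}=\tfrac12\delta-\kappa h,\qquad B_{12}=\dot h+\delta h-\kappa h^2+\kappa\Psi/\Delta^2 .$$
Using $\operatorname{Im}h=v/|\Delta|$ and $\operatorname{Im}\delta=\pi\dot\zeta=2kv$, we find $\operatorname{Im}B_{11}=0$ and
$$\operatorname{Im}B_{12}=\frac{\dot v-k|\Psi|\sin\pi(\eta+2\zeta)}{|\Delta|}=0 .$$
So $B$ is real and smooth in $(s,x)$.

Start from $p_E$, evolve the columns $(V_1,g)$ by $\dot p=pB$, and keep the other columns fixed. For almost every $x$, the Gram density of these two columns and the density of $\Sigma_s$ solve the same linear equation from the same initial value. They therefore agree. The two columns continue to vanish on $E_2,\dots,E_D$, so no cross terms appear. Also $|V_1|^2=s_1+\int\zeta$, so the polynomial part of $\Sigma_s$ is $\operatorname{diag}(-1,z+q)$. Hence the matrix $\Sigma$ of this state consists of the block $\Sigma_s$ and the unchanged entries $-\Delta_2,\dots,-\Delta_D$.

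*Step 3: the path follows an admissible field.* Let
$$\omega=\tfrac1\pi\,\widehat{k\sin\pi\zeta},\qquad \varphi=ke^{-i\pi\zeta}-\omega,\qquad Q=Q_0+\omega J\Sigma_s .$$
Then $\varphi$ is real and smooth on the real axis, $Q$ is tame, and $B=\varphi J\Sigma_s+Q$. Since $B$ is real, $\operatorname{Im}Q=-\varphi J\operatorname{Im}\Sigma_s$. Cauchy's formula gives
$$Q(z)=Q(\infty)-\int\frac{\varphi(y)J\,d\mu(y)}{z-y},$$
where $\mu$ is restricted to the $2\times2$ block.

Write $\omega=\omega_1/z+\cdots$. The only nonzero entry of $Q(\infty)$ is $\omega_1$, in position $12$. Moreover $Q_{21}=\omega\Delta=\omega_1/z+\cdots$, so $\omega_1=-(\int\varphi J\,d\mu)_{21}$. Thus $Q$ is the matrix in (16) for $\Omega=\varphi J$, extended by zero outside the block. Passing to boundary values gives $B=B_\Omega$, and Lemma 2 applies.

*Step 4: the path stays in $\mathcal U$.* From the $12$ entry of $\Sigma_s$,
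$$F=\Big(\frac1\pi\int\frac{v}{|\Delta|}\Big)e_1 .$$
Let $\rho$ and $\sigma$ be the densities of $e^{\widehat\zeta}$ and $\Psi/\Delta$. The first is nonnegative, with mass $\int\zeta\le|\mathcal I|$. For the second, $\Psi/\Delta=\Phi e^{\widehat\xi}$ with $\xi=\zeta+w1_{\bigcup E_j}\in[0,w]$. So $\sigma\ge0$. Since $\Phi=z+2+3z^{-1}+\cdots$, equation (17) gives
$$\int\sigma=3+2\int\xi+\frac12\Big(\int\xi\Big)^2+\int x\xi\le\frac{81}4 .$$

Because $E_1$ lies to the right of $\mathcal I$, we have $\Delta_1\ge1$ on $\mathcal I$. Then (19) gives $v^2/(\pi|\Delta|)^2\le\rho\sigma$. By Cauchy–Schwarz, for every measurable $Z\subset\mathcal I$,
$$\frac1\pi\int_Z\frac{|v|}{|\Delta|}\le\frac92\Big(\int_Z\rho\Big)^{1/2}. \tag{20}$$
In particular $|F|\le\frac92|\mathcal I|^{1/2}<\gamma$ for all $s$. So the state at $s=1$ lies in $\mathcal R$.

*Step 5: removing the cutoff.* Fix $s=1$ and shrink $\mathcal I$ to $E'$. Then $\zeta\to w1_{E'}$ boundedly, and $v=0$ on $E'$. The measures $\rho\,dx$ converge weakly to the measure of the tame function $\exp\widehat{w1_{E'}}$, which has no atoms. Hence $\int_{\mathcal I\setminus E'}\rho\to0$.

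By (20), $h\to0$ uniformly on $|z|=6$. So $\Sigma$ converges there to the diagonal matrix with $E_1$ replaced by $E_1\cup E'$, and that state is in $\mathcal R$. ∎

### C.4 Proof of Result 2

Let $s_1,\dots,s_D\ge0$ have sum less than $3$. Split $(0,4)$ into $D$ intervals, the $j$-th having $w$-mass greater than $s_j$. Inside the $j$-th, choose finitely many disjoint compact intervals, each shorter than $(2\gamma/9)^2$, with total $w$-mass $s_j$. Add all these intervals from right to left using Lemma 3. This shows $p_E\in\mathcal R$.

By (18) and rotation invariance, part 1 follows for $F=0$ and $\operatorname{tr}M<3$.

For $F\ne0$, choose an eigenbasis of $M$ with $e_1=F/|F|$, and take $E_1$ empty. From $p_E$, train on the single isotropic task $b=e_1$. Equations (4) have a solution with $r$ parallel to $e_1$, in which $V_2,\dots,V_D$ are constant and
$$\dot V_1=r_1g,\qquad \dot g=r_1\big(C+|V_1|^2+q\big)V_1,\qquad r_1=\gamma-V_1\cdot g .$$
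Indeed, $V_1$ and $g$ then continue to vanish on $\bigcup_jE_j$. By uniqueness this is the solution. Both kernels stay diagonal, and only their first entries change. By (9) and (13), $V_1\cdot g$ increases from $0$ to $\gamma$. Stopping when it equals $|F|$ proves part 1 for $|F|<\gamma$ and $\operatorname{tr}M<3$.

The cases $|F|=\gamma$ and $\operatorname{tr}M=3$ follow by taking limits along subsequences, since Result 1 bounds the kernels.

For part 2, take $M=s\,ee^\top$ and let $s\uparrow3$. The corresponding set then exhausts the $w$-mass of $(0,4)$. By (17) and (18), the eigenvalue of $K^2-I$ along $e$ tends to $3+\frac92+\frac{27}4=\frac{57}4$.

It remains to identify the set (1). Result 1 shows that every first-layer kernel belongs to it, because $\operatorname{tr}S-\lambda_1(S)\le\operatorname{tr}_\perp S$. Conversely, first write the eigenvalues $s_2,\dots,s_D$, with sum less than $3$, and then train along $e_1$. The curve followed in this last stage does not depend on $\gamma$, which only sets how far it is followed. Along it, $|V_1|^2$ varies continuously from $0$. It tends to infinity with $|F|$, since $|F|\le|V_1|(\frac{15}2+|V_1|^2)$ by (13). So the remaining eigenvalue of $S$ can be any nonnegative number. Taking the closure gives (1). ∎

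## D The Range of the Kernel

We prove Result 3. By (3), both $K^\ell-I$ have the same null space as $V$. At the final time $T$,
$$Ve=\int_0^Tg(t)\,(r(t)\cdot e)\,dt .$$
So $Ve=0$ whenever $e$ is orthogonal to every $r(t)$.

For the converse, write $p(x,t)=g_0(x)\,(\phi^\top,\psi)$, where
$$\dot\phi=\psi r,\qquad\dot\psi=\phi^\top(x+q+S)r,\qquad\phi(0)=0,\quad\psi(0)=1 .$$
The solution is entire in $x$. If $Ve=0$, then for every complex $x$,
$$\int_0^T\psi(x,t)\,(r(t)\cdot e)\,dt=0. \tag{21}$$

During each task, $r$ is analytic up to the endpoints. It never vanishes, since it solves the linear equation $\dot r=-H\Theta r$. Take $x=\lambda^2$ with $\lambda$ large, and set
$$n=\frac r{|r|},\qquad\alpha=\psi+\lambda\,n\cdot\phi,\qquad y=\big(\psi-\lambda\,n\cdot\phi,\ \lambda(I-nn^\top)\phi\big).$$
With constants independent of $\lambda$,
$$\dot\alpha=\lambda|r|\alpha+O(|\alpha|+|y|),\qquad\tfrac{d}{dt}|y|\le O(|\alpha|+|y|).$$
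While $\alpha>0$, the ratio $\varrho=|y|/\alpha$ thus satisfies $\dot\varrho\le-\lambda|r|\varrho+c(1+\varrho)^2$.

Suppose a task starts with $\alpha>0$ and $\varrho=O(1)$. For large $\lambda$, the ratio then stays bounded, and it tends to zero uniformly away from the start of the task. The first task starts with $\alpha=\varrho=1$. At the end of a task, $\lambda\phi=\psi(n+o(1))$. The next task, with initial direction $n'\neq-n$, therefore starts with $\alpha=\psi(1+n\cdot n'+o(1))>0$ and $\varrho=O(1)$.

By induction, $|\psi|\le c\,e^{\lambda\int_0^t|r|}$ at all times, and $\psi\ge c^{-1}e^{\lambda\int_0^t|r|}$ away from the starts of tasks.

Suppose $r\cdot e\not\equiv0$, and let $t_*$ be the end of the last task on which it is not identically zero. By analyticity, $r\cdot e$ has a fixed strict sign on some interval $[t_*-2\epsilon,t_*)$ that begins after the start of that task. For large $\lambda$, the contribution of $[t_*-\epsilon,t_*]$ to (21) exceeds that of $[0,t_*-2\epsilon]$ in absolute value. The interval between them contributes with the same sign as $[t_*-\epsilon,t_*]$. This contradicts (21) and proves the first claim.

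For a single task, let $U=\operatorname{span}\{r(t)\}$. By analyticity, $U$ does not change if training continues forever. The range of $V^\top$ lies in $U$, so $F(t)\in U$. By (9) and (13), $r(t)\to0$, and hence
$$r(t)=\int_t^\infty H\dot F\,dt'\in HU .$$
So $U\subset HU$, and comparing dimensions gives $U=HU$. Thus $U$ is an $H$-invariant subspace of $\operatorname{range}H$ that contains $Hb$.

For Gaussian inputs, almost surely the nonzero eigenvalues of $H$ are simple and none of their eigenvectors is orthogonal to $b$. Therefore $U=\operatorname{range}H$, which is the span of the inputs. ∎

## E The Fine-Tuning Loss

We prove (6). In this section let $S=K^\ell-I\succeq0$. Its trace is bounded by Result 1. Let $\Pi$ be the orthogonal projection onto the span of the target inputs.

The fitted predictor is $(I+S)v$, where $v\in\operatorname{range}\Pi$ and $\Pi(I+S)v=\Pi b_t$. Put $h=b_t-Sv$. Then $v=\Pi h$ and $(I+S\Pi)h=b_t$, and the test loss is $|(I-\Pi)h|^2$.

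Let $h_*=(I+\nu_2S)^{-1}b_t$. We have
$$(I+S\Pi)(h-h_*)=-S(\Pi-\nu_2)h_* .$$
Moreover, $(I+S\Pi)^{-1}=I-S(I+\Pi S\Pi)^{-1}\Pi$ has norm at most $1+\|S\|$.

The projection $\Pi$ is uniformly distributed and has rank $P_2$. So $\mathbb E\,(e^\top(\Pi-\nu_2)e')^2\to0$ uniformly over unit vectors $e,e'$. Expanding in an eigenbasis of $S$ gives
$$\mathbb E\,|S(\Pi-\nu_2)h_*|^2\le o(1)\operatorname{tr}S^2\to0 .$$
Hence $h-h_*\to0$ in probability, and the loss equals $(1-\nu_2)|h_*|^2+o_{\mathbb P}(1)$. ∎
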